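# Hybrid Coding for Gaussian Broadcast Channels with a Third Receiver: A Nonlinear Gain and Exact Boundary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate Gaussian source is sent over a bandwidth-matched Gaussian broadcast channel with three receivers of distinct strengths. The strongest and weakest receivers want the first component, and the middle receiver wants the second. With two receivers, it is known to be optimal to decode digital layers and then estimate linearly. We show that this fails with three receivers, for every correlation coefficient $0\le\rho<1$, once the power is large enough. For independent components, a signal to noise ratio above 3.72 dB at the weakest receiver suffices. The better code lets the digital codeword flip the sign of the analog signal, and the weakest receiver takes the sine of its observation. We also prove an outer bound from the concavity of entropy power. It gives an explicit two-parameter piece of the boundary exactly, always for independent components and under a high-power condition for correlated ones. For independent components it also gives the whole distortion region to within a factor $1/(1-D_3)$ in the middle distortion, where $D_3$ is the distortion at the weakest receiver.

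## I. Introduction

The broadcast of two Gaussian sources to two receivers is well understood. Bross, Lapidoth and Tinguely [1] proved that uncoded transmission is optimal at low signal to noise ratio (SNR). Soundararajan and Vishwanath [2] gave a simple outer bound by conditioning on the weaker receiver's source, and met it for independent sources with a lattice hybrid code. Tian, Diggavi and Shamai [3] then found the whole region using hybrid coding, and named more than two receivers as a next step. Hybrid coding remains optimal when the stronger receiver wants a vector [4], and when data streams are added [5], [6].

Much less is known for three receivers. Tian, Chen, Diggavi and Shamai [7] derived a general outer bound by the remote source method, used earlier in [8], and gave conditions under which uncoded transmission meets it. The optimal schemes in [1]–[7] all share one receiver architecture: decode some digital layers, possibly none, and then estimate linearly. It is natural to ask whether this architecture is optimal for any number of receivers.

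We show that it is not. We add to the model of [2] a third and weakest receiver, which wants the same source as the strongest, and obtain two results.

1. **A nonlinear gain** (Theorems 2, 3 and 5). Hold the two original receivers at a point of their optimal tradeoff. For independent sources, our code gives the third receiver at least $8/(\pi^2e)\approx0.298$ of the largest variance reduction that any code can give. With linear reconstruction, whatever the encoder, this fraction tends to zero as the power grows with the strongest receiver's distortion fixed. A strict gap also appears at high power for every $\rho<1$.
2. **Exact boundary points** (Theorems 1, 4 and 6). A new outer bound is met by Gaussian hybrid coding on a two-parameter piece of the boundary. On this piece the bound of [7] can be loose by an arbitrarily large factor.

The converses use Costa's concavity theorem [9] to carry the conditioning of [2] across three noise levels. The codes are instances of the general hybrid coding framework of [10]. Our sign flip resembles the reflection in Gray-labelled superposition modulation. Nonlinear or non-Gaussian strategies are known to win in other Gaussian problems [11]–[13].

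Section II describes the model. Section III proves the outer bounds, Section IV gives the coding schemes, and Section V concludes.

## II. System Model

The pairs $(S_1(i),S_2(i))$, $1\le i\le n$, are independent and identically distributed (i.i.d.) Gaussian, with zero means, unit variances and correlation $\rho\in[0,1)$. We write
$$S_1=\rho S_2+\tau V,\qquad \tau=\sqrt{1-\rho^2},$$
where $V$ is standard Gaussian and independent of $S_2$. The encoder, which may use private randomness, maps $(S_1^n,S_2^n)$ to $X^n$. Receiver $k$ observes
$$Y_k(i)=X(i)+Z_k(i),\qquad k=1,2,3,$$
where the noise is i.i.d. $\mathcal N(0,N_k)$ and $0<N_1<N_2<N_3$. Receivers 1 and 3 estimate $S_1^n$, and Receiver 2 estimates $S_2^n$.

The distortion region $\mathcal D$ consists of the triples $(D_1,D_2,D_3)$ for which some sequence of codes, with $n\to\infty$, has average power at most $P+o(1)$ and mean squared errors per letter at most $D_k+o(1)$.

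We say that a sequence of codes has *linear reconstruction* if there are a finite-valued index $T$ known to the encoder and a finite-valued function $\hat T$ of $Y_3^n$ such that
$$H(T|\hat T)+H(\hat T|T)=o(n),\tag{1}$$
and Receiver 3 outputs $A_{\hat T}Y_3^n+b_{\hat T}$. The $n\times n$ matrix $A_{\hat T}$ and the vector $b_{\hat T}$ depend on $\hat T$ in any way. The encoder and the other two receivers are unrestricted. Let $\mathcal D_{\rm lin}\subseteq\mathcal D$ be the region of such codes. Both regions are closed.

By Fano's inequality, (1) holds when $T$ lists digital layers of finite total rate that Receiver 3 decodes reliably. Thus $\mathcal D_{\rm lin}$ covers uncoded transmission, separation, and jointly Gaussian hybrid codes with any number of layers and with time sharing. It also covers modulo-lattice receivers as in [2], where the dither is fixed and $T$ is the decoded lattice point.

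Logarithms are natural, and $c_0=8/(\pi^2e)$ throughout.

## III. Outer Bound on Distortion Region

In this section we omit the superscript $n$. Let $Y[N]=X+\sqrt N Z$, where $Z$ is a standard Gaussian vector independent of everything at the encoder. For a random variable $C$ known to the encoder, define the conditional entropy power
$$p_C(N)=\frac1{2\pi e}\exp\Big(\frac2n\,h(Y[N]\,|\,C)\Big).$$
We write $p$ when $C$ is constant, and $p_k$ when $C=S_k$. A code of power $P$ has $p(N)\le P+N$, and
$$p_C(N)=N\,e^{\frac2nI(X;Y[N]|C)}=p(N)\,e^{-\frac2nI(C;Y[N])}.\tag{2}$$

**Lemma 1.** *The function $p_C$ is concave, and $p_C(N')\ge p_C(N)+N'-N$ for $N'>N$.*

*Proof.* For constant $C$, these are Costa's theorem [9] and the entropy power inequality. In general, $p_C$ is the geometric mean over $C$ of such functions. The map $f\mapsto\exp\mathbb E\ln f$ is increasing, homogeneous and superadditive, so it preserves both properties. ∎

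Given $D_2$ and $D_3$, define
$$B=\frac{(P+N_2)D_2}{\tau^2},\qquad Q=(P+N_3)D_3-N_3,\qquad g(N)=\frac{N(P+N)}{Q+N}.\tag{3}$$

**Theorem 1.** *Every triple in $\mathcal D$ satisfies $Q\ge0$,*
$$\frac{N_1}{D_1}\le B-\frac{N_2-N_1}{\tau^2},\tag{4}$$
*and, for every $\nu\in(N_2,N_3]$,*
$$\frac{N_1}{D_1}\le B-(N_2-N_1)\,\frac{g(\nu)-B}{\nu-N_2}.\tag{5}$$

Inequality (4) is the two-receiver bound of [1], [2]. The new constraint is (5).

*Proof.* By continuity it suffices to treat one code with power at most $P$ and distortions at most $D_k$. Put $x=p(N_2)/(P+N_2)\le1$. The Gaussian rate distortion function and (2) give
$$p_2(N_2)\le D_2\,p(N_2)=x\tau^2B,\qquad p_1(N_k)\le D_k\,p(N_k)\quad(k=1,3).\tag{6}$$
In particular $N_3\le p_1(N_3)\le Q+N_3$, so $Q\ge0$.

For every $N$,
$$I(X;Y[N]|S_2)\ge I(S_1;Y[N]|S_2)\ge h(S_1|S_2)-h(S_1|Y[N])=I(S_1;Y[N])+n\ln\tau .$$
By (2), this says
$$p_2(N)\ge\tau^2N\,\frac{p(N)}{p_1(N)}.\tag{7}$$
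Combining (6) and (7),
$$p_2(N_k)\ge\tau^2N_k/D_k\qquad(k=1,3).\tag{8}$$
Now (4) follows from (6), (8) and $p_2(N_2)\ge p_2(N_1)+N_2-N_1$.

Next let $N_2<\nu\le N_3$. Lemma 1 gives
$$p_1(\nu)\le p_1(N_3)-(N_3-\nu)\le Q+\nu,\qquad p(\nu)\ge p(N_2)+\nu-N_2\ge x(P+\nu).$$
Hence $p_2(\nu)\ge x\tau^2g(\nu)$ by (7). The concave function $p_2/(x\tau^2)$ is therefore at least $N_1/D_1$ at $N_1$, at most $B$ at $N_2$, and at least $g(\nu)$ at $\nu$. Comparing the slopes of its two chords gives (5). ∎

For $0<Q<P$, the function $g$ is strictly concave. Its tangent at $\nu$ is
$$\Psi_\nu(N)=N+(P-Q)\,\frac{QN+\nu^2}{(Q+\nu)^2},\tag{9}$$
and $\Psi_\nu(N_2)$ increases continuously from $g(N_2)$ as $\nu$ increases from $N_2$.

**Corollary 1.** *Every triple in $\mathcal D$ has $B\ge g(N_2)$. If $0<Q<P$ and $B=\Psi_\nu(N_2)$ for some $\nu\in[N_2,N_3]$, then $D_1\ge N_1/\Psi_\nu(N_1)$.*

*Proof.* If $B<g(N_2)$, the right side of (5) tends to $-\infty$ as $\nu\downarrow N_2$, which is impossible. If $B=\Psi_\nu(N_2)$ with $\nu>N_2$, the right side equals $\Psi_\nu(N_1)$. If $B=g(N_2)$, it tends to $\Psi_{N_2}(N_1)$ as $\nu\downarrow N_2$. ∎

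We now ask what Receiver 3 can obtain when the other two receivers meet (4) with equality. For $0<m<P$, put
$$D_1^*=\frac{\tau^2N_1}{m+N_1},\qquad D_2^*=\frac{m+N_2}{P+N_2}.\tag{10}$$
These are the boundary points of the conditional distortion region of [2], where $m$ is written $\alpha_1P$.

**Theorem 2.** *If $(D_1^*,D_2^*,D_3)\in\mathcal D$, then $D_3\ge\tau^2N_3/(m+N_3)$. If $(D_1^*,D_2^*,D_3)\in\mathcal D_{\rm lin}$, then*
$$1-D_3\le\Big(\rho+\tau\sqrt{\frac m{P+N_3}}\Big)^2.\tag{11}$$

*Proof.* Take a sequence of codes achieving the triple, and put $L=P+N_3$.

*Step 1: the entropy powers are determined.* By (8), Lemma 1 and (6),
$$m+N_2-o(1)\le p_2(N_1)+N_2-N_1\le p_2(N_2)\le(D_2^*+o(1))\,p(N_2)\le m+N_2+o(1).$$
So $p_2(N_k)\to m+N_k$ for $k=1,2$, and $p(N_2)\to P+N_2$. Lemma 1 then gives $p(N_3)\to L$ and, by concavity,
$$p_2(N)\le m+N+o(1)\quad\text{for each fixed }N\ge N_2.\tag{12}$$
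The first claim follows from (8) and (12). From now on, assume linear reconstruction.

*Step 2: Receiver 3 decodes at rate zero.* By (1) and (2),
$$p_T(N_3)\le(P+N_3+o(1))\,e^{-2H(T)/n},\qquad p_T(N_2)\ge(P+N_2-o(1))\,e^{-2H(T)/n}.$$
Lemma 1 requires $p_T(N_3)-p_T(N_2)\ge N_3-N_2>0$. Hence $H(T)=o(n)$, and so $H(\hat T)=o(n)$.

*Step 3: its observation is almost white given $\hat T$.* Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $\operatorname{Cov}(Y_3|\hat T)$. The power constraint gives $\mathbb E\sum_i\lambda_i\le nL+o(n)$. Also
$$\tfrac12\,\mathbb E\sum_i\ln(2\pi e\lambda_i)\ge h(Y_3|\hat T)\ge h(Y_3)-H(\hat T)=\tfrac n2\ln(2\pi eL)-o(n).$$
Therefore
$$\mathbb E\sum_i\Big(\frac{\lambda_i}L-1-\ln\frac{\lambda_i}L\Big)=o(n).$$
Fix $\epsilon\in(0,1)$ and let $\mathcal J=\{i:\lambda_i<(1-\epsilon)L\}$. All summands are nonnegative, and those in $\mathcal J$ are bounded away from zero. Thus $\mathbb E|\mathcal J|=o(n)$.

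Let $\xi_i$ be the coordinates of $Y_3-\mathbb E[Y_3|\hat T]$ in an orthonormal eigenbasis, and put $v_i=\mathbb E[V\xi_i|\hat T]\in\mathbb R^n$. Let $\Pi$ be the mean-square projection onto estimates of the form $A_{\hat T}Y_3+b_{\hat T}$. Then $\Pi V=\psi_0+\psi_1$, where
$$\psi_0=\mathbb E[V|\hat T]+\sum_{i\in\mathcal J}\frac{v_i\xi_i}{\lambda_i},\qquad\psi_1=\sum_{i\notin\mathcal J}\frac{v_i\xi_i}{\lambda_i}.$$
These two parts are orthogonal in mean square, and $\mathbb E\langle V,\psi_j\rangle=\mathbb E\|\psi_j\|^2$ for $j=0,1$.

*Step 4: $\psi_0$ is negligible.* Given $\hat T$, the vector $\psi_0$ lies in a fixed subspace of dimension at most $|\mathcal J|+1$. Let $V_0$ be the projection of $V$ on that subspace. The Cauchy–Schwarz inequality gives $\mathbb E\|\psi_0\|^2\le\mathbb E\|V_0\|^2$.

Apply the inequality $\mathbb E_\mu F\le D(\mu\|\gamma)+\ln\mathbb E_\gamma e^F$, with $\mu$ the law of $V$ given $\hat T$, with $\gamma$ its unconditional law, and with $F=\|V_0\|^2/4$. A chi-square variable $\chi$ with $d$ degrees of freedom has $\mathbb Ee^{\chi/4}=2^{d/2}$. Averaging over $\hat T$,
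$$\mathbb E\|V_0\|^2\le4H(\hat T)+2\ln2\,(\mathbb E|\mathcal J|+1)=o(n).$$

*Step 5: $\psi_1$ still works on a much noisier channel.* Put $\Gamma=\mathbb E\|\psi_1\|^2=\mathbb E\sum_{i\notin\mathcal J}\|v_i\|^2/\lambda_i$. For $N>N_3$, obtain $Y[N]$ by adding independent Gaussian noise to $Y_3$. Let $\psi'$ be $\psi_1$ with $Y[N]$ substituted for $Y_3$, keeping $\hat T$ and all coefficients. Then
$$\mathbb E\langle V,\psi'\rangle=\Gamma,\qquad\mathbb E\|\psi'\|^2\le K\Gamma,\qquad K=1+\frac{N-N_3}{(1-\epsilon)L}.$$
So $\psi'/K$ estimates $V$ with total squared error at most $n-\Gamma/K$.

This estimate is a function of $(Y[N],\hat T)$. Since $V$ is independent of $S_2$, (2) and (12) give
$$I(V;Y[N],\hat T)\le I(X;Y[N]|S_2)+H(\hat T)\le\frac n2\ln\frac{m+N}N+o(n).$$
The rate distortion function now yields $\limsup\Gamma/n\le Km/(m+N)$. Letting $N\to\infty$, using Step 4, and then letting $\epsilon\to0$, we obtain
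$$\limsup\tfrac1n\,\mathbb E\|\Pi V\|^2\le m/L.$$

Finally, the total squared error of Receiver 3 is at least $n-\mathbb E\|\Pi S_1\|^2$. Since $\Pi S_1=\rho\,\Pi S_2+\tau\,\Pi V$ and $\mathbb E\|\Pi S_2\|^2\le n$, the triangle inequality gives (11). ∎

## IV. Achievable Distortion Region

We begin with the tools shared by the independent and correlated cases. Variables now denote single letters, and $S=(S_1,S_2)$. The first lemma is a two-layer form of the hybrid coding theorem [10], proved with the likelihood encoder of [14].

**Lemma 2.** *Let $X$ be a function of $(S,U_0,U)$ with $\mathbb EX^2\le P$, and suppose*
$$I(U_0;S)<I(U_0;Y_3),\qquad I(U;S|U_0)<I(U;Y_2|U_0).\tag{13}$$
*A condition is dropped if its auxiliary variable is constant. Take any square-integrable estimates based on $(U_0,U,Y_k)$ for $k=1,2$, and on $(U_0,Y_3)$ for $k=3$. Their distortions form a triple in $\mathcal D$. It is in $\mathcal D_{\rm lin}$ if the third estimate is affine in $Y_3$.*

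*Proof.* Draw a random superposition codebook for $(U_0,U)$, with each rate strictly between the two sides of its condition. Consider an ideal experiment in which the two indices are uniform and $S^n$ is drawn from the codewords through $P_{S|U_0U}$.

The soft covering lemma [15] states that a random codebook with rate above the mutual information produces an output law within $o(1)$ of the i.i.d. law, in expected total variation. Apply it to the second layer conditionally on $U_0^n$, and then to the first layer. This shows that the ideal law of $S^n$ is within $o(1)$ of the true law. The encoder draws the indices from their ideal conditional law given $S^n$, and computes $X$ letter by letter. The real and ideal joint laws are then within $o(1)$ as well.

In the ideal experiment, the indices are the messages of a random channel code. With probability tending to one, Receiver 3 decodes the first index and the other receivers decode both. Averaged over codebooks the letters are i.i.d., so the empirical power and distortions converge in probability. These statements carry over to the real experiment, and we fix a good codebook.

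Finally, send zero if the empirical power exceeds $P+\epsilon$. Replace by zero any estimate whose norm exceeds a large constant times $\sqrt n$. Both events have vanishing probability, and the distortions now converge in mean. At Receiver 3, the second event adds one value to $\hat T$. Let $\epsilon\to0$. ∎

In our applications, (13) holds with equality, and each channel information has the form $\frac12\ln\frac{q+N}{q'+N}$ with $q>q'$. Amplifying $X$ slightly makes the inequalities strict. After decoding, the receivers can rescale and simulate the original noise. Since the regions are closed, equality is enough.

The next scheme is a jointly Gaussian one, of the kind used in [3], [4]. Its coefficient is that of dirty paper coding [16], tuned to the noise level $\nu$.

**Lemma 3.** *Let $0<Q<P$, $\nu\ge N_2$ and $\theta=1/g'(\nu)$, and put*
$$D_1=\frac{N_1}{\Psi_\nu(N_1)},\qquad D_2=\frac{\tau^2\Psi_\nu(N_2)}{P+N_2},\qquad D_3=\frac{Q+N_3}{P+N_3}.\tag{14}$$
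*Then $\theta<1$ and $D_2<1$. If $(1-\theta)(1-D_2)\ge\rho^2$, the triple (14) is in $\mathcal D_{\rm lin}$.*

*Proof.* Put $c=\sqrt{P-Q}$ and $a=c\nu/(Q+\nu)$. From (9),
$$\frac1\theta=1+\frac{(c-a)^2}Q,\qquad\Psi_\nu(N)=a^2+\frac N\theta,\qquad\Psi_\nu(N_2)<c^2+N_2.$$
This proves the first claim. By the hypothesis, we may write $S=U+E$, where $U$ and $E$ are independent Gaussian pairs and $\operatorname{Cov}E=\operatorname{diag}(\theta,D_2)$. Take $U_0$ constant and
$$X=cS_1+(c-a)\Big(\frac\theta{1-\theta}U_1-E_1\Big).$$
The second term is uncorrelated with $S_1$ and has variance $(c-a)^2\theta/(1-\theta)=Q$. So $X$ has power $P$, and the best linear estimate from $Y_3$ has distortion $1-c^2/(P+N_3)=D_3$.

Also, $X-aE_1$ is a function of $U$. Hence
$$I(U;S)=\frac12\ln\frac{\tau^2}{\theta D_2}=\frac12\ln\frac{P+N_2}{a^2\theta+N_2}=I(U;Y_2).$$
Receiver 2 outputs $U_2$, with distortion $D_2$. Receiver 1 estimates $E_1$ from $aE_1+Z_1$, with distortion $\theta N_1/(a^2\theta+N_1)=D_1$. ∎

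The last tool is the sign flip. It leaves the channel seen by the digital layer unchanged, and a receiver that decodes this layer can undo it. A receiver that cannot decode gains an amount that does not fade as the digital power grows.

**Lemma 4.** *Let $(V,X_a)$ be a centered Gaussian pair with $\mathbb EV^2=1$ and $\mathbb E[VX_a]=\sqrt m$. Let $X_d$ be a centered Gaussian variable independent of this pair. Put $t=\mathbb EX_a^2+N_3$ and*
$$\sigma=\operatorname{sign}\cos(X_d/\sqrt t),\qquad X=X_d+\sigma X_a.\tag{15}$$
*Then:*

- *(a) $\sigma X_a$ is independent of $X_d$ and has the law of $X_a$.*
- *(b) $\sigma(Y_k-X_d)=X_a+Z_k'$, where $Z_k'\sim\mathcal N(0,N_k)$ is independent of all variables at the encoder.*
- *(c) For some constant $\kappa$, we have $\mathbb E\big(V-\kappa\sin(Y_3/\sqrt t)\big)^2\le1-c_0m/t$.*

*Proof.* Parts (a) and (b) follow from the symmetry of the Gaussian law.

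For (c), put $\omega=1/\sqrt t$ and $R=Y_3-X_d$. Given $X_d$, the pair $(V,R)$ is centered Gaussian, with $\operatorname{Var}R=t$ and $\operatorname{Cov}(V,R)=\sigma\sqrt m$. Gaussian integration by parts gives
$$\mathbb E[V\sin\omega Y_3\,|\,X_d]=\sigma\sqrt m\,\omega\,\mathbb E[\cos\omega(X_d+R)\,|\,X_d]=\sqrt{\frac m{te}}\;|\cos\omega X_d|.$$
From the Fourier series of $|\cos|$,
$$\mathbb E|\cos\omega X_d|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}\,e^{-2k^2\omega^2\mathbb EX_d^2}\ge\frac2\pi,$$
because the series alternates and its terms decrease in size.

By (a), $Y_3$ is centered Gaussian, so $\mathbb E\sin^2\omega Y_3\le\frac12$. The best $\kappa$ therefore reduces the error by
$$\frac{(\mathbb E[V\sin\omega Y_3])^2}{\mathbb E\sin^2\omega Y_3}\ge2\cdot\frac m{te}\cdot\frac4{\pi^2}=\frac{c_0m}t.\qquad∎$$

Below, $D_3^{\rm opt}$ and $D_3^{\rm lin}$ denote the least $D_3$ for which $(D_1^*,D_2^*,D_3)$ lies in $\mathcal D$ and in $\mathcal D_{\rm lin}$, respectively.

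### A. Independent Gaussian Sources

**Theorem 3.** *Let $\rho=0$ and $0<m<P$. Then*
$$1-D_3^{\rm lin}=\frac m{P+N_3},\qquad\frac{c_0\,m}{m+N_3}\le1-D_3^{\rm opt}\le\frac m{m+N_3}.$$
*In particular, $\mathcal D_{\rm lin}\ne\mathcal D$ whenever $P/N_3>\pi^2e/8-1\approx2.354$.*

*Proof.* Both upper bounds come from Theorem 2.

For achievability, write $S_2=U+E$ with independent Gaussian parts, independent of $S_1$, and with $\operatorname{Var}E=D_2^*$. Use (15) with $X_a=\sqrt m\,S_1$ and $X_d=\sqrt{P+N_2}\,U$. Then $X_d$ has variance $P-m$, and Lemma 4(a) gives
$$I(U;Y_2)=\frac12\ln\frac{P+N_2}{m+N_2}=I(U;S).$$
Receiver 2 outputs $U$. Receiver 1 attains $D_1^*$ by Lemma 4(b), and Receiver 3 uses Lemma 4(c) with $t=m+N_3$.

With $\sigma\equiv1$ instead, the first two distortions are unchanged, and a linear estimate gives $1-D_3=m/(P+N_3)$.

Thus $D_3^{\rm opt}<D_3^{\rm lin}$ if $P+N_3>(m+N_3)/c_0$. Under the stated SNR condition, this holds for small $m$. ∎

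For example, take $N_3=1$, $m=9$ and $P=999$. Linear reconstruction leaves $D_3\ge0.991$, while the sign-flip code achieves $D_3\le0.732$.

Elsewhere on the boundary, Gaussian hybrid coding is exactly optimal. It is also nearly optimal whenever $D_3$ is small.

**Theorem 4.** *Let $\rho=0$.*

- *(a) For $0<Q<P$ and $\nu\in[N_2,N_3]$, the triple (14) is achievable, and its $D_1$ is the least possible for its $D_2$ and $D_3$.*
- *(b) If a triple with $D_2\le1$ and $D_3<1$ satisfies the inequalities of Theorem 1, then $\big(D_1,\,D_2/(1-D_3),\,D_3\big)\in\mathcal D_{\rm lin}$.*

*Proof.* Part (a) follows from Lemma 3 and Corollary 1.

For (b), we have $0\le Q<P$, and (5) implies $B\ge g(N_2)$. If $Q>0$ and $B\le\Psi_{N_3}(N_2)$, then $B=\Psi_\nu(N_2)$ for some $\nu\in[N_2,N_3]$. As in Corollary 1, (5) then gives $D_1\ge N_1/\Psi_\nu(N_1)$, so Lemma 3 achieves the triple itself.

In the remaining case, $B\ge\Psi_{N_3}(N_2)$. This includes $Q=0$, where $g=\Psi_{N_3}$. Let $\Psi$ be the line through $(N_2,B)$ with slope
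$$j=\max\Big\{1,\frac{g(N_3)-B}{N_3-N_2}\Big\}\le g'(N_3).$$
By (4) and (5), $N_1/D_1\le\Psi(N_1)$. Also $\Psi(N_3)\ge g(N_3)=N_3/D_3$.

We first find a Gaussian scheme $X'$ of power $P'\le P$, with $P'+N_3\ge N_3/D_3$, whose distortions are at most $D_1$, $B/(P'+N_2)$ and $D_3$.

- If $j=1$, take $P'=B-N_2$ and $X'=\sqrt{P'}\,S_1$.
- If $j>1$, then $\Psi(N_3)=N_3/D_3$. Replace $P$ by $P'$ in (3), keeping $D_3$, so that $Q$ becomes $Q'=(P'+N_3)D_3-N_3$. The tangent at $N_3$ still passes through $(N_3,N_3/D_3)$, and its slope is
$$1+\frac{1-D_3}{D_3}\cdot\frac{Q'}{Q'+N_3}.$$
Some $Q'\in(0,Q]$ makes this slope equal to $j$, so that the tangent is $\Psi$. Use the scheme of Lemma 3 with this $P'$ and $\nu=N_3$.

If $P'=P$, we are done. Otherwise put $d=(P'+N_3)/(P+N_3)$. Write $S_2=U_0+\sqrt d\,S_2'$, where $U_0$, $S_2'$ and $S_1$ are independent Gaussians and $\operatorname{Var}S_2'=1$. Apply the scheme $X'$ to $(S_1,S_2')$, and send
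$$X=\sqrt{P+N_3}\;U_0+X'.$$
This has power $P$, and $I(U_0;S)=\frac12\ln\frac1d=I(U_0;Y_3)$. So Lemma 2 applies, and the middle distortion is
$$\frac{dB}{P'+N_2}\le D_2\,\frac{P'+N_3}{P'+N_2}\le\frac{D_2}{1-D_3}.\qquad∎$$

*Comparison with the remote source bound.* Theorem 4(a) does not follow from [7, Proposition 1]. Let $\tilde S_k$ be the source wanted by Receiver $k$ plus a noise $W_k$, where $(W_1,W_2,W_3)$ is Gaussian and independent of the sources. That bound reads
$$r_3\big(N_3-N_2+r_2(N_2-N_1+r_1N_1)\big)\le P+N_3,\qquad r_k=\frac{\operatorname{Var}(\tilde S_k\,|\,\tilde S_l,\ l>k)}{D_k+\operatorname{Var}W_k}.\tag{16}$$
Take $\rho=0$, take $D_2$ and $D_3$ from (14) with $\nu=N_2$, and let $D_1$ meet (4) with equality. We claim that (16) holds for every noise covariance. By continuity, assume this covariance is nonsingular.

For a $2\times2$ matrix $G\succeq0$, let $\delta(x,y)=\det(\operatorname{diag}(x,y)+G)/\det(I+G)$, and define
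$$F_1=N_1\,\delta\Big(\frac1{D_1},\frac1{D_2}\Big),\qquad F_2=N_2\,\delta\Big(\frac B{N_2},\frac1{D_2}\Big),\qquad F_3=(Q+N_3)\,\delta\Big(\frac1{D_3},1\Big).$$
Then $F_1\ge N_1$ and $F_3(0)=P+N_3$. Since $\delta$ is affine in each argument,
$$F_2-F_1=(N_2-N_1)\,\delta(1,1/D_2)\ge N_2-N_1,$$
$$F_3-F_2=N_3-N_2+Q\,\delta(B/N_2,0)\ge N_3-N_2.$$
Let $G_k$ be the information matrix of $(\tilde S_l)_{l\ge k}$ about $S$, with $G_4=0$. Let $\Theta_k$ be the diagonal matrix of the reciprocals of the two arguments in $F_k$. The ratio $F_k(G_{k+1})/F_k(G_k)$ is the numerator of $r_k$, divided by the same conditional variance computed with $\operatorname{Cov}S=\Theta_k$. It is therefore at least $r_k$. Chaining these inequalities gives (16).

Thus (16) permits a value of $1/D_1-1$ that exceeds the true maximum by the factor $N_2(Q+N_2)/(QN_1+N_2^2)$. This factor is arbitrarily large when $Q\gg N_2\gg N_1$.

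### B. Correlated Gaussian Sources

We now apply the sign flip to the optimal two-receiver code of [3].

**Theorem 5.** *Let $0\le\rho<1$ and $m>0$. Put $\beta=\rho(m+N_1)/(\tau\sqrt m)$, assume $P>m+\beta^2$, and put*
$$d=\frac{m+N_2}{P+N_2-\beta^2},\qquad t=m+\beta^2d+N_3.$$
*Then*
$$\sqrt{D_3^{\rm opt}}\le\tau\sqrt{1-\frac{c_0m}t}+2\rho\sqrt{\frac t{P+N_2}}.\tag{17}$$
*As $P\to\infty$ with $\rho$, $m$ and the noise variances fixed,*
$$D_3^{\rm lin}\to1-\rho^2,\qquad\limsup D_3^{\rm opt}\le(1-\rho^2)\Big(1-\frac{c_0m}{m+N_3}\Big).$$
*Hence $\mathcal D_{\rm lin}\ne\mathcal D$ for all sufficiently large $P$.*

*Proof.* We have $d<1$ and
$$m+\beta^2d+N_2=d(P+N_2).\tag{18}$$
Write $S_2=U+E$, where $U$, $E$ and $V$ are independent Gaussians and $\operatorname{Var}E=d$. Use (15) with
$$X_d=\sqrt{P+N_2}\;U,\qquad X_a=\sqrt m\,V+\beta E.$$
By (18) and Lemma 4(a), $X$ has power $P$ and $I(U;Y_2)=\frac12\ln\frac1d=I(U;S)$. Receivers 1 and 2 therefore obtain $U$ and $X_a+Z_k'$.

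Receiver 2 estimates $E$ from $X_a+Z_2'$, with distortion
$$\frac{d(m+N_2)}{m+\beta^2d+N_2}=D_2^*.$$

Receiver 1 outputs $\rho U+\eta(X_a+Z_1')$, where $\eta=\tau\sqrt m/(m+N_1)$. Since $\eta\beta=\rho$, its error is $\tau V-\eta(\sqrt m\,V+Z_1')$, which has variance $D_1^*$.

Receiver 3 outputs
$$\frac{\rho\,Y_3}{\sqrt{P+N_2}}+\tau\kappa\sin\frac{Y_3}{\sqrt t}.$$
The first term estimates $\rho S_2$, and
$$S_2-\frac{Y_3}{\sqrt{P+N_2}}=E-\frac{Y_3-X_d}{\sqrt{P+N_2}}.$$
By (18), each term on the right has variance at most $t/(P+N_2)$. The triangle inequality and Lemma 4(c) give (17).

As $P\to\infty$ we have $t\to m+N_3$, which gives the bound on $\limsup D_3^{\rm opt}$. Setting $\kappa=0$ makes Receiver 3 linear and shows $\limsup D_3^{\rm lin}\le\tau^2$. Inequality (11) gives $\liminf D_3^{\rm lin}\ge\tau^2$. ∎

The gap survives small perturbations. Since $\mathcal D_{\rm lin}$ is closed, it remains when all three distortions are relaxed slightly.

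It also remains for three distinct sources with a nonsingular covariance, as in [7]. Let Receiver 3 want $\sqrt{1-\epsilon^2}\,S_1+\epsilon S_0$, where $S_0$ is an independent standard Gaussian source. We may treat $S_0$ as private randomness of the encoder. The root mean squared error of every estimate changes by at most $\sqrt2\,\epsilon$, so the strict gaps in Theorems 3 and 5 persist for small $\epsilon$.

The exact boundary points also extend to correlated sources.

**Theorem 6.** *Let $0\le\rho<1$, $0<Q<P$ and $\nu\in[N_2,N_3]$. Define $\theta$ and the triple (14) as in Lemma 3. If $(1-\theta)(1-D_2)\ge\rho^2$, the triple is achievable, and its $D_1$ is the least possible for its $D_2$ and $D_3$. For fixed $\rho$, $Q$ and noise variances, this condition holds for all $\nu\in[N_2,N_3]$ once $P$ is large enough.*

*Proof.* The first claim follows from Lemma 3 and Corollary 1. As $P\to\infty$, uniformly in $\nu\in[N_2,N_3]$,
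$$\theta\to0,\qquad D_2\to\tau^2\,\frac{QN_2+\nu^2}{(Q+\nu)^2}<1-\rho^2.$$
This gives the second claim. ∎

## V. Conclusions

Digital decoding followed by linear estimation is optimal for broadcasting a bivariate Gaussian source to two receivers. With a third and weakest receiver that wants the first component, it is strictly suboptimal at high power for every $\rho<1$. Gaussian hybrid coding is still exactly optimal on the piece of the boundary described in Theorems 4 and 6.

We have not determined the complete three-receiver region. Even for independent sources at the points (10), the best variance reduction at the third receiver is known here only to within the factor $8/(\pi^2e)$. Whether linear reconstruction achieves the whole region at low SNR also remains open.
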